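# How Long Does Probe and Adjust Take?

Claude

*Autonomous unpublished manuscript*

**Abstract** Probe and adjust learns the efficient equilibria of certain information transfer games if probes are rare enough and play lasts long enough. We ask how rare and how long, allowing any constant probe rate up to 1/2. For the strategic form of the Lewis signaling game with $m$ equiprobable states, we determine the probability of a signaling system to within $O(1/m)$, uniformly in the probe rate and the period. The critical rate has order $m^{-(m+1)}$, and the best rate needs order $m^{2m+2}$ periods, which exceeds the number of strategy profiles. The $N$-player Bala-Goyal game with link cost $c<1$ needs at least order $(2+2^{1-c})^N$ periods. This base is exact for a class of sparse starting networks. From a random start, $N^{15}4^N$ periods suffice for large $N$ when $c<1/2$.

## 1 Introduction

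Low-rationality game theory aims to explain efficient conventions without appealing to sophisticated reasoning. How convincing such an explanation is depends in part on how long the learning takes.

Huttegger et al. (2014), building on Skyrms (2010, 2012) and Huttegger and Skyrms (2013), study a rule called *probe and adjust*. A player occasionally tries a random action and compares its payoff with her payoff in the previous period. They prove that this leads to signaling systems in the game of Lewis (1969), and to circles in the game of Bala and Goyal (2000), provided that the probe rate is sufficiently small and the horizon sufficiently long. Like the related result of Marden et al. (2009), their theorem quantifies neither condition. In their simulations large games are hardly ever solved, and low probe rates do better than high ones. In explanation they point to the small proportion of optimal profiles, and to the danger that one probe follows immediately upon another.

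This raises a question that, to our knowledge, has not been studied. *If the probe rate is chosen as well as possible, how long does it take until an efficient equilibrium is likely to be in place?* Waiting-time estimates such as those of Ellison (2000) give exponents for a fixed game as the noise vanishes. Our question requires comparing the noise with the size of the game.

The proportion of optimal profiles turns out to mislead in both directions. Circles are a fraction $2^{-(1+o(1))N^2}$ of all networks, yet for link costs below $1/2$ the learning time is only exponential in $N$. In the signaling game with equiprobable states, learning takes longer than listing every profile.

After describing the rule, we treat networks in Sect. 3 and signaling in Sect. 4. Section 5 gives a bound for all games of common interest, and Sect. 6 extends the signaling result to chains of players. Proofs are in the appendix.

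## 2 Probe and Adjust

There are $N\ge2$ players with finite action sets. In period 0 each draws a *standing action* uniformly at random. In every later period, each player who did not probe in the previous period *probes* with probability $\varepsilon$, independently of the others. A player who probes uses a uniformly drawn action. Everyone else uses her standing action.

A probe is *kept*, and becomes the standing action, if it earns more than the player earned in the previous period. It is discarded if it earns less. After a tie it is kept with probability $\theta=1-q$. We fix $q\in(0,1)$, and all constants may depend on it. Since the rule is meant to have inertia, we assume $0<\varepsilon\le1/2$.

Let $a_n$ be the profile played in period $n$, and $b_n$ the standing profile at the end of that period. Let $P_n(\varepsilon)$ be the probability that $a_n$ is a strict Nash equilibrium. For fixed $p\in(0,1)$, the *learning time* is

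$$T(p)=\min\{n:\ P_n(\varepsilon)\ge p\ \text{ for some }\varepsilon\in(0,1/2]\}.$$

The process is a finite Markov chain whose recurrent classes are aperiodic. Hence $a_n$ has a limiting distribution, and $P_\infty=\lim_nP_n$ exists.

Call a period *quiet* if nobody probes in it. Between successive quiet periods there is either no probe, a *lone probe*, or a *pile-up* of two or more probes. A lone probe is judged correctly. In a pile-up a player may keep a bad action because someone else's probe has just depressed her payoff.

Ignoring pile-ups gives the simplified process of Skyrms (2012) and Huttegger and Skyrms (2013). We use a continuous-time version, the *solo chain*. Every action of every player is proposed at rate one. It is accepted if it is better against the current actions of the others, and with probability $\theta$ if it is equally good. With $A$ actions per player and rare probes, one unit of solo time corresponds to about $A/\varepsilon$ periods.

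## 3 The Bala-Goyal Game

Each player chooses a set of other players to link to, at cost $c\in(0,1)$ per link. She gains one unit for every other player whom she reaches along a directed path. The strict Nash equilibria are the circles through all players (Bala and Goyal 2000). We let $N\to\infty$, allow $c$ to depend on $N$, and put

$$\gamma=1+2^{-c}.$$

**Theorem 1**

*(a) There is a constant $C$ such that, uniformly in $c$, $\varepsilon$ and $n$,*

$$P_n(\varepsilon)\le C\min\Big\{\frac{n\varepsilon}{2^N},\ \frac1{\varepsilon\gamma^N}\Big\}+O(N^{-1/2}).$$

*In particular, $T(p)=\Omega\big((2\gamma)^N\big)$.*

*(b) If $c<1/2$, $\varepsilon\le N^{-9}2^{-N}$ and $n=\lceil N^62^N/\varepsilon\rceil$, then $P_n(\varepsilon)\to1$. In particular, $T(p)\le N^{15}4^N$ for large $N$.*

The origin of $\gamma$ is easy to describe. A probe in a circle cuts off the next $k$ players with probability $2^{-k}$. Someone who probes directly afterwards will therefore accept $d$ useless links with probability about $2^{-cd}$. Averaging over her draws gives about $(\gamma/2)^N$. Repairing the damage requires one particular draw, which has probability about $2^{-N}$. Damage takes two probes and repair takes one, so the two balance near $\varepsilon=\gamma^{-N}$.

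This balance gives the exact exponential rate if the players start from a sufficiently sparse connected network.

**Proposition 2** *Let $c\in(0,1)$. Replace the random start by a strongly connected network that is not a circle, has at most two links per player, and has $N+o(N)$ links in all. Then*

$$T(p)=(2+2^{1-c})^{N+o(N)}.$$

From such networks, more expensive links make learning exponentially faster. They make mistakes less attractive, so the players can afford to probe more often.

For very cheap links we can also locate the long-run threshold, up to a polynomial factor.

**Proposition 3** *Let $c<1/N$. Then $P_\infty\to1$ if $\varepsilon N^82^N\to0$, and $P_\infty\to0$ if $\varepsilon2^N\to\infty$.*

## 4 Signaling Games

There are $m$ equiprobable states, $m$ signals and $m$ acts. The sender chooses a map from states to signals, and the receiver a map from signals to acts. Each state has its own right act. If $K$ states lead to the right act, both players earn $K/m$. As in Huttegger et al. (2014), this is the strategic form: a probe redraws a whole map, and payoffs are expected payoffs. The strict Nash equilibria are the signaling systems, where $K=m$.

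Let $X,Y$ be independent Poisson variables with mean one, and set

$$\kappa=\Pr(Y>X)+\theta\Pr(Y=X).$$

For $q=1/2$ this is $\kappa=1/2$. Also set

$$C_p=\min_{0<\lambda<1/p-1}\frac{-\log\big(1-p(1+\lambda)\big)}{\lambda(1+\lambda)}.$$

**Theorem 4** *In this game let $\lambda=\kappa\varepsilon m^{m+1}$. Uniformly in $n$ and $\varepsilon\le1/2$,*

$$P_n(\varepsilon)=\frac{1-\exp\big(-2(1+\lambda)\,n\varepsilon/m^{m+1}\big)}{1+\lambda}+O(1/m).$$

*Consequently $P_\infty=1/(1+\lambda)+O(1/m)$, and $T(p)\sim\frac12\kappa C_p\,m^{2m+2}$ as $m\to\infty$.*

For example, with $p=q=1/2$ the best probe rate is asymptotically about $1.5\,m^{-(m+1)}$, and the learning time is about $0.40\,m^{2m+2}$. The game has only $m^{2m}$ profiles.

The formula is that of a chain with two states. The reason is that almost all of the search is spent on the last state to be communicated. The solo chain therefore needs expected time about $m/2$ from *every* profile other than a signaling system. An established signaling system, on the other hand, is destroyed with probability about $\kappa$ by any two consecutive probes.

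Rates far above the threshold still allow some communication.

**Proposition 5** *Let $m\to\infty$ and $\varepsilon\to0$ in any manner, and put*

$$k^*=\min\Big\{m,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}.$$

*Under the limiting distribution of $a_n$, the ratio $K/k^*$ tends to one in probability.*

Thus, until every state is communicated, the size of the working vocabulary is set to first order by the probe rate alone.

## 5 Partnership Games

The conflict between finding an equilibrium and keeping it arises in every *partnership game*, that is, whenever all players have the same payoff function. Say that a set $S$ of profiles has *density at most $s$* if, for every player and every choice by the others, at most a fraction $s$ of her actions yield a profile in $S$.

**Theorem 6** *There is a constant $C$, depending only on $N$ and $q$, such that in every $N$-player partnership game, every set $S$ of density at most $s$ satisfies*

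$$\Pr(a_n\in S)\le Cs\min\{1+n\varepsilon,\ 1/\varepsilon\}\le Cs(1+\sqrt n).$$

If every player has at least $A$ actions, the strict Nash equilibria have density at most $1/A$. Hence $T(p)=\Omega(A^2)$ for a fixed number of players. One factor $A$ is the cost of search. The other is the cost of probing slowly enough to retain what has been found.

## 6 Other Information Transfer Games

Huttegger et al. also mention *signal chains*. Each of $N$ players chooses a map $f_i$ from $\{1,\dots,m\}$ to itself. All earn $K/m$, where $K$ is the number of fixed points of $f_N\circ\dots\circ f_1$. The strict Nash equilibria are again the profiles with $K=m$. Theorem 4 is the case $N=2$ of the following result.

**Theorem 7** *Fix $N\ge2$. Let $M=m^{m+N-1}$ and $\lambda=(N-1)\kappa\varepsilon M$. In the signal chain, uniformly in $n$ and $\varepsilon\le1/2$,*

$$P_n(\varepsilon)=\frac{1-\exp\big(-N(1+\lambda)\,n\varepsilon/M\big)}{1+\lambda}+O(1/m).$$

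*Moreover, $T(p)\sim\frac{N-1}{N}\kappa C_pM^2$ as $m\to\infty$.*

An extra intermediary multiplies the number of profiles by $m^m$, but the learning time only by a factor of order $m^2$.

## 7 Conclusion

In the games considered here, the learning time is far better predicted by the square of one player's number of actions than by the proportion of optimal profiles. Models that allow only one probe at a time capture the search, but they miss the limit that pile-ups place on its speed.

The closest quantitative work that we know concerns other rules. Gaveau et al. (2017) approximate hitting times and long-run frequencies for two trial-and-error rules in a resource allocation game. Sudholt (2018) shows that an evolutionary algorithm on a benchmark problem tolerates noise at about the reciprocal of its noiseless running time. Lemma 9 below uses the same general idea as his upper bound. In probe and adjust, the search and the noise come from the same probes.

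Our answer is asymptotically exact for signaling with equiprobable states. For networks with a fixed cost and a random start it is incomplete. When $c<1/2$ we place the exponential base between $2+2^{1-c}$ and $4$. When $c\ge1/2$, which includes the cost used in the published figures, we prove only the lower bound.

## Appendix: Proofs

### A.1 General Estimates

The times of the probes and the actions drawn do not depend on payoffs, and they are independent across players.

**Lemma 8** *Let $S$ be a set of profiles. For $t\ge1$ let $E_t$ be an event determined by the end of period $t$, which occurs whenever the standing profile enters or leaves $S$ in that period. Suppose that $\Pr(E_t,\ b_t\in S)\le\alpha$ for all $t$. Suppose also that, after any history with $b_t\in S$, one of $E_{t+1},E_{t+2},E_{t+3}$ occurs with probability at least $\rho$. Then*

$$\Pr(b_n\in S)\le\Pr(b_0\in S)+\alpha\min\{n,3/\rho\}.$$

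*Proof* If $b_n\in S$ and none of $E_1,\dots,E_n$ occurs, then $b_0\in S$. The probability that $b_n\in S$ and that $E_t$ is the last to occur is at most $\alpha(1-\rho)^{\lfloor(n-t)/3\rfloor}$. Sum over $t$. □

*Proof of Theorem 6* Let $E_t$ be the event that some probe is kept in period $t$. For a nonempty set $I$ of players, the probability that they all probe and that substituting their draws into $b_{t-1}$ gives a profile in $S$ is at most $\varepsilon s$. We may therefore take $\alpha=2^N\varepsilon s$. The same bound applies to the event that $a_n\in S$ and period $n$ is not quiet. Also $\Pr(b_0\in S)\le s$.

Suppose that period $t+1$ is quiet, only player 1 probes in $t+2$, and only player 2 probes in $t+3$. This has conditional probability at least $\varepsilon^28^{-N}$. Let $X$ and $Y$ be the payoffs obtained by substituting the draw of player 1, respectively player 2, into $b_t$. Either the first probe is kept, or player 2 compares $Y$ with $X$. So some probe is kept with probability at least $\theta\Pr(Y\ge X)$. The reverse order gives $\theta\Pr(X\ge Y)$. Hence $\rho\ge\theta\varepsilon^28^{-N}$, and Lemma 8 gives the result. □

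The profiles in successive quiet periods form a Markov chain, whose kernel we call $Q$. In one step of this chain:

- a given player makes a lone probe with probability $\varepsilon'=\varepsilon(1-\varepsilon)^{2N-2}$;
- a pile-up has probability at most $2N^2\varepsilon^2$;
- a pile-up of three or more probes has probability $O(N^3\varepsilon^3)$.

If each player has $A$ actions, lone probes contribute $(\varepsilon'/A)\mathcal LF$ to $QF-F$, where $\mathcal L$ is the generator of the solo chain.

Let $\nu(n)$ be the first quiet period from $n$ on, so that $\Pr(\nu(n)\ne n)\le N\varepsilon$. For any function $F$ on profiles, $y_n=\mathbb EF(a_{\nu(n)})$ satisfies

$$y_{n+1}-y_n=\mathbb E\big[\mathbf 1_{\{n\text{ quiet}\}}(QF-F)(a_n)\big].\tag{1}$$

**Lemma 9** *Suppose that each player has $A$ actions, that the solo chain cannot leave $S$, and that it reaches $S$ from every profile in expected time at most $H$. If $\varepsilon\le1/(4N)$, then*

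$$\lim_n\Pr(a_n\notin S)\le N\varepsilon+4N^2\varepsilon AH.$$

*Proof* Let $F$ be the expected hitting time of $S$, so that $\mathcal LF=-\mathbf 1_{S^c}$. By (1),

$$y_{n+1}-y_n\le-(\varepsilon'/A)\Pr(n\text{ quiet},\ a_n\notin S)+2N^2\varepsilon^2H.$$

The claim follows because $y_n$ is bounded and $\varepsilon'\ge\varepsilon/2$. □

### A.2 Signaling

Here $N$ is fixed, and constants may depend on it. For player $i$ put

$$\varphi_i=f_{i-1}\circ\dots\circ f_1\circ f_N\circ\dots\circ f_{i+1},\qquad w_y=|\varphi_i^{-1}(y)|.$$

Rotating a composition does not change its number of fixed points. So if $i$ uses the map $g$, then $K=|\{y:\varphi_i(g(y))=y\}|$. For uniform $g$ this is a sum of independent Bernoulli variables with parameters $w_y/m$, which add up to one. In particular,

$$\Pr(K\ge k)\le1/k!,\qquad\Pr(K\ge1)\ge1-1/e.\tag{2}$$

**Lemma 10** *In the solo chain, the expected time spent with $K=m-j$, for $j\ge1$, is at most $C2^{j(N-1)}m^{N-j}$. The expected time $h(a)$ to reach a signaling system is $\mu(1+O(1/m))$, uniformly over all other profiles $a$, where $\mu=m^{N-1}/N$.*

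*Proof* The solo chain never lowers $K$. Suppose that $K=m-j$. The successful states travel along disjoint paths, so each player has $j$ *free* inputs that lie on none of these paths. Changing her values on free inputs cannot lower $K$.

A player can improve exactly when more than $m-j$ of her numbers $w_y$ are positive. She then has at least $m^{j-1}$ improving actions. If she cannot improve, the number of her actions that tie is

$$m^j\prod_{w_y>0}w_y\le(2m)^j,$$

because $w\le2^{w-1}$ and $\sum_{w_y>0}(w_y-1)=j$.

We define an index $\delta$. Put $\delta=0$ once $K$ has risen, and before that put $\delta=1$ if somebody can improve. Otherwise consider routes $y_0,\dots,y_N=y_0$ in which each $y_{i-1}$ is a free input of player $i$. Let $\delta$ be the minimum, over such routes, of the number of players with $f_i(y_{i-1})\ne y_i$. In this last case $2\le\delta\le N$.

The index falls at rate at least $u=\theta m^{j-1}$. For $\delta=1$ this follows from the count of improving actions. For $\delta\ge2$, a player can correct her entry on a minimizing route, retain her values on the successful paths, and choose her other $j-1$ values arbitrarily.

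A player who can improve is still able to do so after accepting a tie. The index can therefore rise only through moves of players who cannot improve, and these have total rate at most $v=N(2m)^j$. Put

$$V(\delta)=\frac1u\sum_{r=N-\delta}^{N-1}(1+v/u)^r.$$

For $\delta\ge1$, downward moves contribute at most $-(1+v/u)^{N-\delta}$ to the drift of $V$. Upward moves contribute at most $v(V(N)-V(\delta))=(1+v/u)^{N-\delta}-1$. So the expected time until $K$ rises is at most $V(N)$, which proves the first claim. The levels $j\ge2$ together take expected time $O(m^{N-2})$.

Now let $j=1$, and let $k\ge1$ be the number of players whose maps are not bijections. If $i$ is the only such player, then $\varphi_i$ is a bijection. She has exactly one improving action, and none of her tying actions is a bijection. In every other case $\varphi_i$ takes exactly $m-1$ values. Player $i$ then cannot improve, and she has $2m$ tying actions, exactly two of which are bijections.

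Thus $k$ is a birth-and-death chain. It rises at rate $2\theta(m-1)(N-k)$. It falls at rate $2\theta k$ if $k\ge2$, and at rate one if $k=1$. On $\{1,\dots,N\}$ the weights $\pi_k=\binom Nk(m-1)^k$ satisfy detailed balance. The mean passage time from $k$ to $k-1$ is $\pi_k^{-1}\sum_{l\ge k}\pi_l$ divided by the downward rate at $k$. This is $O(m^{N-k})$ for $k\ge2$. For $k=1$ it equals

$$\frac{m^N-1}{N(m-1)}=\mu(1+O(1/m)).$$

It remains to check that the level $j=1$ is rarely skipped. A player can move directly to a signaling system only if $\varphi_i$ is a bijection. She then has one action giving $K=m$, and $m(m-1)$ actions giving $K=m-1$. So a chain started with $j\ge2$ skips the level with probability at most $1/(m(m-1))$. □

*Proof of Theorems 4 and 7* Let $S$ be the set of signaling systems. If $\varepsilon>1/m$, Theorem 6 gives $P_n\le Cm^{1-m}$, and the claimed main term is at most $1/\lambda=O(1/m)$. So assume $\varepsilon\le1/m$.

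Take $F=1-h/\mu$. By Lemma 10, $F=\mathbf 1_S+O(1/m)$ and $\mathcal LF=\mathbf 1_{S^c}/\mu$.

Consider a pile-up of exactly two probes. With probability $1-O(1/m)$ neither draw is a bijection, and then the pile-up cannot lead from $S^c$ into $S$. Starting from $S$, two such probes are both discarded if they are simultaneous. If they are consecutive, the first is discarded, and the second player compares two values of $K$. Up to an event of probability $O(1/m)$, these are independent binomial variables with parameters $(m,1/m)$. By Poisson approximation she keeps her probe, and so leaves $S$, with probability $\kappa+O(1/m)$.

Each ordered pair of players produces a consecutive pair of probes with probability $\varepsilon^2(1+O(\varepsilon))$. Larger pile-ups have probability $O(\varepsilon^3)$. Hence

$$QF-F=\alpha\mathbf 1_{S^c}-\beta\mathbf 1_S+O\big((\alpha+\beta)/m\big),$$

where $\alpha=N\varepsilon/M$ and $\beta=N(N-1)\kappa\varepsilon^2=\lambda\alpha$. Since $y_n=P_n+O(1/m)$, equation (1) gives

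$$y_{n+1}=y_n+\alpha(1-y_n)-\beta y_n+O\big((\alpha+\beta)/m\big),\qquad y_0=O(1/m).$$

Summing the geometric series,

$$y_n=\frac{1-(1-\alpha-\beta)^n}{1+\lambda}+O(1/m).$$

Replacing the power by $e^{-n(\alpha+\beta)}$ adds an error $O(\alpha+\beta)=O(1/m)$. This proves the formula.

The main term is at least $p$ exactly when $p(1+\lambda)<1$ and

$$n\ge\frac{N-1}N\,\kappa M^2\cdot\frac{-\log(1-p(1+\lambda))}{\lambda(1+\lambda)}.$$

Minimize over $\lambda$. As $C_p$ is continuous in $p$, the error $O(1/m)$ changes the minimum only by a factor $1+o(1)$. □

*Proof of Proposition 5* Write $L=\log(1/\varepsilon)$ and fix $\eta\in(0,1)$.

First let $k=\lceil(1+\eta)k^*\rceil$. If $k>m$, then $K<k$. Otherwise $\log k!=(1+\eta+o(1))L$, and Theorem 6 with (2) gives $\Pr(K\ge k)\le C/(\varepsilon k!)\to0$.

Now let $k=\lceil(1-\eta)k^*\rceil$. Passing to subsequences, we may assume either that $L/m\to\infty$ or that $L\le Bm$ for a constant $B$.

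In the first case apply Lemma 9 to $\{K\ge k\}$. Lemma 10 gives $AH\le C2^mm^{k+1}$. Since $\log L\ge\log m$, we get $\log(\varepsilon AH)\le-\eta L+O(m)\to-\infty$, as required.

In the second case put $\xi=e^{-2B}/2$. Let $S$ be the set of profiles in which the receiver's map takes fewer than $\xi m$ values. A uniform map has this property with probability at most $(2\xi)^m\le\varepsilon^2$. Apply Lemma 8, with $E_t$ the event that the receiver keeps a probe and with $\alpha=\varepsilon^3$. Consider a quiet period followed by a probe of the sender alone and then one of the receiver alone. By (2), the first probe gives $K\le1$ with probability at least $1/2$, and the second gives $K\ge1$ with conditional probability at least $1-1/e$. Thus $\rho=\Omega(\varepsilon^2)$, and $\Pr(b_n\in S)=O(\varepsilon)$.

In this case $k=o(m)$. Outside $S$, a lone probe of the sender therefore gives $K\ge k$ with probability at least

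$$\binom{\lceil\xi m\rceil}{k}m^{-k}(1-1/m)^m\ge\tfrac14(\xi/k)^k=:r,$$

and $\log(1/r)\le(1-\eta+o(1))L$. Lone probes never lower $K$. So (1), with $F=\mathbf 1_{\{K\ge k\}}$, gives

$$y_{n+1}-y_n\ge\varepsilon'r\Pr(n\text{ quiet},\ K<k,\ a_n\notin S)-8\varepsilon^2.$$

The limiting probability of $K<k$ is thus $O(\varepsilon/r)+O(\varepsilon)$, which tends to zero. □

### A.3 Networks

We write "whp" for "with probability tending to one as $N\to\infty$", and "connected" for "strongly connected". If player $i$ has $d_i$ links and fails to reach $\ell_i$ other players, her *shortfall* is $r_i=\ell_i+cd_i$. Her payoff is $N-1-r_i$.

*Proof of Theorem 1(a)* Apply Lemma 8 to the set $S$ of circles, with $E_t=\{b_t\ne b_{t-1}\}$. Distinct circles differ in at least three players' actions, since they are permutations of the same parity. So at most one circle differs from $b_{t-1}$ in exactly one action. Reaching any other new circle requires two simultaneous probes that each draw a single link. For large $N$ we may therefore take

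$$\alpha=\varepsilon2^{1-N}+(N^2\varepsilon2^{1-N})^2\le3\varepsilon2^{-N}.$$

Both $\Pr(b_0\in S)$ and $\Pr(a_n\in S,\ a_n\ne b_n)$ are $O(N^22^{-N})$. It remains to bound $\rho$.

Write the standing circle as $i\to v_1\to\dots\to v_{N-1}=j\to i$. With probability at least $\varepsilon^2(1-\varepsilon)^{3N}$, the next three periods consist of a quiet one, a probe by $i$ alone, and a probe by $j$ alone. Suppose that $j$ draws $i$ together with $d\ge1$ other players, and let $k=\lfloor cd\rfloor+1\le N-2$. With probability $2^{-k}$, the draw of $i$ avoids $v_1,\dots,v_k$. Then $i$ discards her probe, during which $j$ has shortfall at least $k+c$. The probe of $j$ has shortfall $c(d+1)<k+c$ and is kept. Thus

$$\rho\ge\varepsilon^2(1-\varepsilon)^{3N}\sum_{d\ge1}\binom{N-2}d2^{1-N}2^{-cd-1}=\varepsilon^2(1-\varepsilon)^{3N}\,\frac{\gamma^{N-2}-1}{2^N}.$$

For $\varepsilon\le1/N$ this gives $\alpha/\rho=O(1/(\varepsilon\gamma^N))$. For $1/N\le\varepsilon\le N^{-1/2}$ it makes $\alpha/\rho$ exponentially small, since $\gamma>3/2$.

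For $\varepsilon\ge N^{-1/2}$, choose $\lfloor N/2\rfloor$ disjoint pairs $j\to i$ on the circle. For each pair consider the following event: $i$ does not probe in period $t+1$ and draws the empty set in $t+2$, while $j$ does not probe in $t+2$ and draws at least two links in $t+3$. These events are independent, and each has probability at least $\varepsilon^22^{-N}/4$. If one occurs and the standing profile has not already changed, the payoff of $j$ rises from $1-c$ to at least $2(1-c)$, so she keeps her probe. Hence $\rho=\Omega(N\varepsilon^22^{-N})$ and $\alpha/\rho=O(N^{-1/2})$.

Finally, $P_n\ge p$ forces $n\varepsilon=\Omega(2^N)$ and $\varepsilon=O(\gamma^{-N})$. This gives the bound on $T(p)$. □

The upper bounds need three lemmas on the solo chain. The first quantifies an idea from Bala and Goyal's convergence proof: a move that ties can make another player's link superfluous.

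**Lemma 11** *From any network other than a circle, the expected solo time until the next strictly improving move is $O(N^4)$, uniformly in $c$.*

*Proof* Let $k(x)$ be the number of strictly improving moves at the network $x$. If $x$ is not minimally connected, then $k(x)\ge1$.

Let $x$ be minimally connected but not a circle. Every connected digraph has an ear decomposition: it can be built from a cycle by repeatedly attaching a directed path whose ends, possibly equal, are old vertices and whose interior vertices are new. By minimality, the last ear $u\to p_1\to\dots\to p_r\to w$ has $r\ge1$. Choose a link $u\to v$ in the part built earlier, and let $p_r$ redirect her only link to $v$. The resulting network $x'$ is connected, so the move is a tie. In $x'$ the link $u\to v$ is superfluous, so $k(x')\ge1$.

A minimally connected network is the union of an inward and an outward spanning tree, and so has at most $2N$ links. Each $x'$ therefore arises from at most $2N^2$ networks $x$.

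Kill the chain at its first strictly improving move. Ties occur at rate $\theta$ in both directions and never involve circles. The killed generator on the other networks is thus symmetric, and its negative has quadratic form

$$\mathcal E(f)=\sum_xk(x)f(x)^2+\theta\sum_{\text{ties }\{x,y\}}(f(x)-f(y))^2.$$

Using $f(x)^2\le2f(x')^2+2(f(x)-f(x'))^2$ for minimally connected $x$, we get $\sum_xf(x)^2\le CN^2\mathcal E(f)$. There are at most $2^{N^2}$ networks, so the probability of surviving to time $t$ is at most $\min\{1,\,2^{N^2/2}e^{-t/(CN^2)}\}$. Integrate over $t$. □

**Lemma 12** *Let $D=\lceil20\log N\rceil$. From the random start, the solo chain whp reaches, by time one, a connected network with at most $2D$ links per player.*

*Proof* Use the same proposals and tie-breaking coins to drive an auxiliary chain in which players only count links. They accept smaller sets, accept sets of equal size with probability $\theta$, and reject larger ones.

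Write $B_d=\binom{N-1}d$ and $t_0=(N^2\sum_{d\le D}B_d)^{-1}$. Whp no set of size at most $D$ is initially held or proposed by time $t_0$. Since $t_0B_{2D}\ge N$ for large $N$, whp every player receives a proposal of size $2D$ by then. The expected number of proposals that a player accepts while holding $d\ge1$ links is at most $1+B_d/B_{d-1}\le N$. Over all players and all $d\ge1$, the expected total is at most $N^3$.

Condition on all times, sizes and coins. Each network visited then consists of independent uniform sets of prescribed sizes. Suppose these sizes exceed $D$. If deleting some player leaves a network that is not connected, then some $r$ of the remaining players have no link to the other $N-1-r$. The probability of this is at most

$$N\sum_{r=1}^{N-2}\binom{N-1}re^{-Dr(N-1-r)/(N-1)}\le2N\sum_{r\ge1}N^re^{-Dr/2}=O(N^{-8}).$$

So whp every network visited up to $t_0$ is connected after the deletion of any one player, and hence is itself connected. In such a network every nonempty set of links reaches everybody. The solo chain therefore makes the same decisions as the auxiliary chain up to $t_0$. □

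In a sparse network a player may give up information to save links, and others may then add links to recover it. The next lemma controls this effect.

**Lemma 13** *Let $c<1/2$. From any connected network with at most $\Delta=2D$ links per player, the solo chain whp reaches a circle by time $N^6/2$.*

*Proof* If $c\Delta<1$, no accepted move loses information. There are then at most $N\Delta$ strict improvements, and Lemma 11 suffices. So assume $1/c\le\Delta$.

Call a move *lossy* if the mover afterwards misses somebody, and *lossless* otherwise. Let $R=\lceil N^{1/4}\rceil$. Stop the chain at the first circle, the first move after which the mover misses two or more players, or the $R$th lossy move, whichever comes first.

*A potential.* Anyone who reaches the mover reaches everybody whom the mover reaches, and the other players are unaffected by the move. So before the chain stops, nobody misses more than one player. Such a network has one of two forms. Either it is connected, in which case put $z=0$. Or $N-1$ players form a connected network, and the remaining player links to it but receives no link, in which case put $z=1$.

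Let $\Phi=c\sum_id_i+z$. A player who receives a link has shortfall $cd_i+z$. A player who receives none has shortfall $cd_i$ and cannot change $z$. So a move between such networks changes $\Phi$ by exactly the change in the mover's shortfall. Hence $\Phi\le cN\Delta$ throughout, and there are at most $2(N\Delta+1)$ strict improvements before the chain stops. By Lemma 11 it stops in expected time $O(N^5\log N)$. It remains to show that it whp stops at a circle.

*Sizes of shortfalls.* Put $k_i=r_i/c$. Call a move from $z=1$ to $z=0$ a *recovery*. There are at most $R$ recoveries, since each is preceded by its own lossy move. Only a recovery can increase the mover's number of links, and it adds at most $1/c\le\Delta$. Thus $k_i\le2\Delta$ until $i$ makes a recovery, and $k_i\le(R+2)\Delta$ always.

A lossless strict improvement is either a recovery or reduces the mover's number of links. Players who have made a recovery therefore make at most $R+2R\Delta$ such improvements in total. Summing $k_i^2$, evaluated just before the move, over all lossless strict improvements gives

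$$\sum k_i^2\le2(N\Delta+1)(2\Delta)^2+3R\Delta(R+2)^2\Delta^2=O(N\Delta^3).\tag{3}$$

*Lossy moves are rare.* Fix a player $i$. Let $n_\ell$ count her weakly better actions that miss exactly $\ell\ge1$ players, and let $n_*$ count her lossless strictly better actions. To an action $B$ of the first kind, add links to the $\ell$ missed players and to any $\ell$ further players. Since $c<1/2$, the new action has shortfall

$$c(|B|+2\ell)<c|B|+\ell\le r_i.$$

It is thus counted by $n_*$, and it has fewer than $k_i$ links. There are at least $(N-k_i)^\ell/\ell!$ ways to extend $B$. Each resulting action comes from at most $k_i^{2\ell}/(2\ell)!$ sets $B$. Therefore, for large $N$,

$$n_\ell\le x_i^\ell\,n_*,\qquad x_i=2k_i^2/N=O(\Delta^2N^{-1/2}).$$

So $i$ makes lossy moves at rate at most $2x_in_*$, and moves that miss two or more players at rate at most $2x_i^2n_*$. She makes lossless strict improvements at rate $n_*$. Integrate these rates up to the stopping time and use (3). The expected number of lossy moves is $O(\Delta^3)=o(R)$, and the expected number of moves missing two or more players is $O(\Delta^5N^{-1/2})=o(1)$. By Markov's inequality, the chain whp stops at a circle. □

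We now return to probe and adjust. Let $N\varepsilon\to0$ and $n=\lceil N^62^N/\varepsilon\rceil$. As long as no probe in a pile-up is kept, the standing profile follows the solo chain, with the lone probes as proposals. Whp there are $(1+o(1))N^72^N$ lone probes before period $n$, whereas the solo chain receives $(1+o(1))N^72^{N-1}$ proposals by time $N^6$. Period $n$ is whp quiet. So $P_n\to1$ provided that, whp,

(i) the solo chain reaches a circle by time $N^6$, and

(ii) no probe in a pile-up is kept by period $n$.

*Proof of Theorem 1(b)* Lemmas 12 and 13 give (i). The probability of any pile-up by period $n$ is at most $2N^2\varepsilon^2n=O(1/N)$, which gives (ii). □

*Proof of Proposition 2* The proof of Theorem 1(a) uses the starting network only through $\Pr(b_0\in S)$, so the lower bound still holds.

Let the starting network have $N+X$ links, where $X=o(N)$. Consider the class of connected networks with at most $N+X$ links and at most two per player. In this class shortfalls are at most $2c$, while any action that misses somebody has shortfall at least $1+c$. So the solo chain stays in the class and makes at most $X$ strict improvements. Lemma 11 gives (i).

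Fix a network in the class and a player $i$. Call a set $U$ of other players *hidden* if nobody outside $U\cup\{i\}$ links into $U$. Mark $i$ and all players with in-degree or out-degree above one. At most $2X+1$ players are marked, and the rest form at most $4X+2$ directed paths. A hidden set meets each path in an initial segment. The number of hidden sets is therefore at most

$$W=2^{2X+1}\sum_{r\le4X+2}\binom Nr=e^{o(N)}.$$

When $i$ alone probes, any other player $j$ still reaches $i$. The set of players missed by $j$ is hidden, and the draw of $i$ avoids it. Hence $\Pr(\ell_j\ge x)\le W2^{-x}$ for all real $x$.

Consider a pile-up of two probes. A probe in its first period is kept only if it has at most two links, which has probability $O(N^22^{-N})$. A probe by $j$ in its second period, with $d$ links, is kept only if $cd\le\ell_j+2c$, where $\ell_j$ refers to the first period. This has probability at most

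$$\sum_d\binom{N-1}d2^{1-N}\,W2^{-c(d-2)}\le4W(\gamma/2)^{N-1}.$$

Including larger pile-ups, the probability that (ii) fails is

$$n\cdot O\big(N^2\varepsilon^2W(\gamma/2)^N+N^3\varepsilon^3\big)=O\big(N^8W\gamma^N\varepsilon+N^92^N\varepsilon^2\big).$$

For $\varepsilon=(N^9W\gamma^N)^{-1}$ this tends to zero, since $\gamma^2>2$. For this rate $n=(2\gamma)^{N+o(N)}$. □

*Proof of Proposition 3* We have $\gamma^N\ge2^{N-cN/2}\ge2^{N-1/2}$, so the second claim follows from Theorem 1(a).

Since $c<1/N$, no move of the solo chain reduces the number of players whom the mover reaches. Call a strong component with no outgoing link a *sink*. Let $r$ be the smallest size of a sink, and $t$ the number of sinks of that size. Every player reaches at least $r$ players, counting herself, with equality only if she belongs to a smallest sink.

A move can create only a sink that contains the mover. This sink has size at least $r$, with equality only if she belonged to a smallest sink before. So $r$ never falls, and $t$ does not rise while $r$ is unchanged. If $r<N$, then at rate at least one a member of a smallest sink links to everybody. This move is accepted, and it raises $r$ or lowers $t$.

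The network is therefore connected after expected time at most $N^2$, and it stays connected. From then on every strict improvement reduces the number of links. By Lemma 11 a circle is reached from any network in expected time $O(N^6)$. Lemma 9 now gives $1-P_\infty=O(\varepsilon N^82^N)$. □
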